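# Termination of Dual Ascent for Single-Machine Scheduling Is Undecidable

Claude

*Autonomous unpublished manuscript*

Van de Velde proposed an ascent direction algorithm for the Lagrangian dual of minimizing total weighted completion time on one machine subject to precedence constraints. We ask on which instances this algorithm stops when it is run in exact arithmetic, and show that the question is undecidable. This holds for one fixed bipartite precedence graph with unit processing times, with the arcs scanned in lexicographic order and only the job weights as input. Deciding whether the algorithm stops within a number of sweeps given in binary is EXPTIME-complete. For a second fixed graph, which is not bipartite, it is undecidable whether the lower bounds converge to the optimal dual value. The first result implies that finite convergence of the algorithms of Hildreth and Dykstra is undecidable even for unweighted isotonic regression.

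*2020 Mathematics Subject Classification:* 90B35, 90C20, 03D35.
*Keywords & Phrases:* single-machine scheduling, Lagrangian dual, ascent direction, isotonic regression, undecidability.

## 1. Introduction

Lagrangian duals are often attacked by adjusting one multiplier at a time. Van de Velde (1990) gave a very simple method of this kind for $1|prec|\Sigma w_jC_j$. It scans the arcs of the precedence graph, and for each arc it equalizes the relative weights of the two jobs as far as the nonnegativity of the multiplier allows. It stops when a complete sweep changes nothing, and the jobs of equal relative weight then form the blocks of the *dual decomposition*. His report compares the method to the simplex algorithm, and its Proposition 3 asserts that the method solves the dual in finitely many steps. As we will see, a chain of three jobs already makes it run forever. It is then natural to ask on which instances the method does stop, and how long this can take. A revised version of the report appeared as Van de Velde (1995); our results concern the algorithm as stated in the report.

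The dual itself is well understood. Margot, Queyranne, and Wang (2003) analyzed the equivalent linear program by means of Sidney's (1975) decomposition and parametric minimum cuts. The work that bears on the behavior of the algorithm is of two kinds.

The first kind deals with convergence. The algorithm is Hildreth's (1957) method, or equivalently Dykstra's (1983), applied to isotonic regression. Its iterates therefore converge linearly (Iusem and De Pierro, 1990, Luo and Tseng, 1992, Deutsch and Hundal, 1994). Bauschke et al. (2020) give sufficient conditions for finite convergence of Dykstra's algorithm for two sets, and analyze the case of a line and a square. Shi et al. (2016) study finite convergence of unconstrained pairwise averaging.

The second kind deals with the difficulty of predicting an iteration. Reachability is undecidable for piecewise affine maps that may be designed freely (Koiran, Cosnard, and Garzon, 1994, Siegelmann and Sontag, 1995). The maps that arise from optimization algorithms are far more constrained. Predicting Dantzig's simplex rule is PSPACE-complete (Fearnley and Savani, 2015), and predicting value iteration over a finite horizon is EXPTIME-complete (Balaji et al., 2019). Varonka and Watanabe (2025) ask whether one can decide if value iteration reaches its fixed point, and obtain decidability in special cases. We know of no published undecidability result for Hildreth's method.

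In this paper we show that the ascent direction algorithm can carry out any computation. This is so even with unit processing times, when a step merely averages two numbers, fully or in part, and there are no coefficients to choose. In Section 2, we describe the algorithm and its convergence. In Section 3, we build bipartite precedence graphs on which it follows a prescribed recurrence. In Section 4, we prove the main result: with the arcs in lexicographic order, the algorithm simulates any two-stack machine at twelve sweeps per instruction, and it stops exactly when the machine halts. In Section 5, we show that on nonbipartite graphs optimality in the limit is undecidable too. Section 6 lists some open questions.

## 2. The ascent direction algorithm

The jobs $J_1,\dots,J_n$ have positive integral processing times $p_j$ and weights $w_j$, with sums $P$ and $W$. The precedence graph is acyclic and transitively reduced, and has arc set $A$. We write $(j,k)$ for the arc from $J_j$ to $J_k$. For multipliers $\lambda\in\mathbb R^A$ with $\lambda\ge0$, let

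$$\mu_j=w_j+\sum_{k:(j,k)\in A}\lambda_{jk}-\sum_{k:(k,j)\in A}\lambda_{kj},\qquad r_j=\mu_j/p_j .$$

Relaxing the constraints $C_k\ge C_j+p_k$ on the completion times gives the lower bound

$$L(\lambda)=\min_C\ \sum_j\mu_jC_j+\sum_{(j,k)\in A}\lambda_{jk}p_k ,\tag{1}$$

where $C$ ranges over all single-machine schedules. The *relative weights* $r_j$ will always be positive. The minimum is then attained by every sequence in order of nonincreasing $r_j$ (Smith, 1956). A *block* is a maximal set of jobs of equal relative weight. Problem (D) is to maximize $L(\lambda)$ subject to $\lambda\ge0$.

For $a=(j,k)$, put $\sigma_a=1/p_j+1/p_k$. The two cases of Van de Velde's adjustment combine into one formula.

**Ascent Direction Algorithm**

*Step 0.* Set $\lambda=0$.

*Step 1.* For each arc $a=(j,k)$, in a fixed order, add to $\lambda_a$ the *step*
$$\Delta_a=\max\{-\lambda_a,\ (r_k-r_j)/\sigma_a\},$$
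and update $r_j$ and $r_k$.

*Step 2.* If all steps were zero, then stop. Otherwise, go to Step 1.

An execution of Step 1 is a *sweep*. All arithmetic is exact. Each step moves two relative weights toward each other, so they remain positive.

Consider a chain of three unit jobs with weights $1,1,2$. The first two sweeps, in the order of the chain, give relative weights $(1,\frac32,\frac32)$ and $(\frac54,\frac{11}8,\frac{11}8)$. The only vector at which the algorithm could stop is $(\frac43,\frac43,\frac43)$. Since all iterates are dyadic rationals, it never stops. This obstruction is familiar from pairwise averaging (Shi et al., 2016).

The iterates do converge. For completeness we prove an explicit rate by the standard error bound argument (cf. Luo and Tseng, 1992, and Ene, Nguyen, and Végh, 2017).

**Proposition 1.** *The multipliers converge to a vector $\lambda^\infty$ whose relative weights satisfy*
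$$r_j^\infty\ge r_k^\infty\ \text{ for each }(j,k)\in A,\text{ with equality if }\lambda^\infty_{jk}>0.\tag{2}$$
*After $t$ sweeps, $|r_j-r_j^\infty|\le W\theta^{t/2}$, where $\theta=8|A|P/(8|A|P+1)$.*

**Proof.** Let $\Phi(\lambda)=\frac12\sum_j\mu_j^2/p_j$. Its derivative with respect to $\lambda_{jk}$ is $r_j-r_k$, so (2) characterizes its minimizers over $\lambda\ge0$. These exist and share one vector $\mu^*$. A step minimizes $\Phi$ over one coordinate, and lowers it by at least $\frac12\sigma_a\Delta_a^2$.

Let $\lambda$ be the vector after sweep $t$, and let $E_t=\Phi(\lambda)-\min\Phi$. The optimality of $\mu^*$ and the Cauchy–Schwarz inequality give
$$2E_t\ge\sum_j(\mu_j-\mu_j^*)^2/p_j\ge\|\mu-\mu^*\|_1^2/P.\tag{3}$$
Let $V_j$ be the total variation of $r_j$ during sweep $t$. Since $\sigma_a\le2$,
$$\sum_jV_j=\sum_a\sigma_a|\Delta_a|\le2\sqrt{|A|(E_{t-1}-E_t)}.\tag{4}$$

Choose a minimizer $\lambda^*$ nearest to $\lambda$ in the 1-norm. View $\lambda^*-\lambda$ as a flow, reversing the arcs on which it is negative. This flow has no cycle, since cancelling one would give a nearer minimizer. It thus decomposes into paths of total value $\frac12\|\mu-\mu^*\|_1$, and the sum of $|\lambda_a-\lambda_a^*|$ over the arcs at any job is at most $\|\mu-\mu^*\|_1$.

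Just after the step on $a=(j,k)$, we had $(r_j-r_k)(\lambda_a-\lambda_a^*)\le0$. Since then, $r_j-r_k$ has changed by at most $V_j+V_k$. By convexity,
$$E_t\le\sum_{a=(j,k)}(r_j-r_k)(\lambda_a-\lambda^*_a)\le\|\mu-\mu^*\|_1\sum_jV_j .$$
With (3) and (4), this yields $E_t\le8|A|P(E_{t-1}-E_t)$. Hence $E_t\le\theta^tE_0\le\theta^tW^2/2$. By (4) the steps are summable, so the multipliers converge to a minimizer. The bound on $r_j$ follows from (3). □

By (2), the relative weight of a limit block is its total weight divided by its total processing time. Distinct such ratios differ by at least $1/P^2$, so the limit blocks can be read off after $O(|A|P\log(WP))$ sweeps.

**Corollary 1.** *There is a procedure that decides termination for every instance in which each arc has $\lambda_{jk}^\infty>0$ or $r_j^\infty>r_k^\infty$.*

**Proof.** By (4), we can compute bounds $R_t\to0$ on the sum of the absolute values of all steps after sweep $t$. Run the algorithm until each arc has either $\lambda_{jk}>R_t$, or $\lambda_{jk}=0$ and $r_j-r_k>2R_t$. This happens eventually: as the steps tend to zero, an arc with $r_j^\infty>r_k^\infty$ must reach multiplier zero. From then on, the arcs of the first type keep positive multipliers and the others keep multiplier zero. A sweep thus acts on $\lambda-\lambda^\infty$ as a fixed linear map, which annihilates this vector within $|A|$ sweeps or never. □

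Call the precedence graph *bipartite* if the jobs form two classes and all arcs lead from the first class to the second.

**Proposition 2.** *If the graph is bipartite and all $p_j=1$, then $\lambda^\infty$ solves problem* (D).

**Proof.** Suppose that $\bar C$ is an average of schedules that attain $L(\lambda^\infty)$, and that
$$\bar C_k-\bar C_j\ge1\ \text{ for each }(j,k)\in A,\text{ with equality if }\lambda^\infty_{jk}>0.\tag{5}$$
Then every $\lambda\ge0$ satisfies
$$L(\lambda)\le\sum_j w_j\bar C_j+\sum_{(j,k)\in A}\lambda_{jk}(\bar C_j+1-\bar C_k)\le\sum_j w_j\bar C_j=L(\lambda^\infty).$$

It remains to find $\bar C$. Sequence the limit blocks by decreasing relative weight. By (2), this ensures (5) for the arcs between blocks. Consider a block of $b$ jobs that meets both classes. A uniformly random order gives all its jobs the same expected completion time. A uniformly random order with the first class in front gives a difference of $b/2\ge1$ between the classes. A suitable mixture of the two gives a difference of exactly 1. □

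## 3. Networks

From now on, all processing times are 1, every arc $(j,k)$ has $j<k$, and the arcs are scanned in lexicographic order. Each job then meets its neighbors in increasing order. Steps on disjoint arcs commute, so any scanning order with this property gives the same steps. We write $\|\cdot\|$ for the maximum norm.

Let $H$ be an undirected graph on the vertices $1,\dots,q$, possibly with loops, in which each vertex $v$ has a rational *value* $z_v$. We associate with $v$ the jobs $v^-=J_v$ and $v^+=J_{q+v}$, with weights $\bar w-z_v$ and $\bar w+z_v$, where $\bar w>\|z\|$. An edge $\{u,v\}$ gives the arcs $(u^-,v^+)$ and $(v^-,u^+)$, and a loop at $v$ gives the arc $(v^-,v^+)$. This precedence graph is bipartite, and hence transitively reduced. Scaling the weights scales the entire run, so we can make them integral at the end.

We may arrange a sweep so that the vertices take *turns* in increasing order. In its turn, $v$ handles the edges to its lower neighbors in increasing order, and then its loop. No step of the sweep involves $v$ before its turn. By induction, the two arcs of an edge always have the same multiplier, and the relative weights keep the form $\bar w\mp z_v$. The algorithm therefore acts on $H$ as follows.

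- An edge $e=\{u,v\}$ has step $\max\{-\lambda_e,(z_u+z_v)/2\}$, which is subtracted from both $z_u$ and $z_v$.
- A loop $e$ at $v$ has step $\max\{-\lambda_e,z_v\}$, which is subtracted from $z_v$.

A step is *free* if the second term attains the maximum. A free step on an edge replaces $(z_u,z_v)$ by $\frac12(z_u-z_v,\,z_v-z_u)$. A free step on a loop sets $z_v$ to zero. No step increases $\|z\|$, and the second term never exceeds $\|z\|$ in absolute value.

**Definition.** A *network* consists of finitely many *cells* and of *wires* $1,\dots,m$. Wire $\ell$ has an origin cell, a destination cell, and a *gain* $2^{-k_\ell}$, where $k_\ell\ge m+5$ is an integer. Every cell is the destination of some wire. Let $N_{ij}$ be the total gain of the wires from $j$ to $i$. The *orbit* of a pair of vectors $(\kappa^0,y^0)$ with $\kappa^0\ge0$ is given by
$$y^{\nu+1}=\max\{-\kappa^\nu,Ny^\nu\},\qquad\kappa^{\nu+1}=\kappa^\nu+y^{\nu+1},\tag{6}$$
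with the maximum taken componentwise.

The row sums of $N$ are less than $\frac12$, so $\|y^{\nu+1}\|\le\frac12\|y^\nu\|$.

We now build a graph $H$ for a given network. For wire $\ell$, let $e_\ell$ be the number of earlier wires with the same origin, and $f_\ell$ the number of later wires with the same destination. Put $\pi_\ell=k_\ell-6-e_\ell-f_\ell$, which is nonnegative since $e_\ell+f_\ell\le m-1$. Table 1 lists the vertices of $H$ in increasing order, together with their lower neighbors. Every vertex has a loop. The edge $\{a_i,g_i\}$ is the *gate* of cell $i$.

| Vertices | Lower neighbors |
|---|---|
| $u_{\ell,0},\dots,u_{\ell,\pi_\ell}$, for $\ell=1,\dots,m$ | none |
| $a_i$, for each cell $i$ | none |
| $b_i$, for each cell $i$ | $u_{\ell,0}$ for each wire $\ell$ with origin $i$ |
| $c_i$, for each cell $i$ | $b_i$ |
| $v_\ell$, for $\ell=1,\dots,m$ | $u_{\ell,0},\dots,u_{\ell,\pi_\ell}$, and $a_i$ for the destination $i$ of $\ell$ |
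| $g_i$, for each cell $i$ | $a_i$ and $c_i$ |

TABLE 1. The graph of a network.

A state of $H$, that is, a set of values and multipliers, *represents* $(\kappa,y)$ if

(i) each $b_i$ has value $-y_i/4$, and all other values are zero,

(ii) the gate of each cell $i$ has multiplier $\kappa_i$, and

(iii) every other edge and every loop has multiplier at least $\|y\|$.

**Proposition 3.** *Two sweeps transform a state that represents $(\kappa^\nu,y^\nu)$ into one that represents $(\kappa^{\nu+1},y^{\nu+1})$. If $y^\nu=0$, then all their steps are zero. If $y^\nu\ne0$ and every cell is the origin of some wire, then both sweeps contain a nonzero step.*

**Proof.** Write $y=y^\nu$. Throughout the two sweeps, $\|z\|\le\|y\|/4$. By (iii), all steps outside the gates are therefore free, and the multipliers concerned remain at least $\|y\|/2\ge\|y^{\nu+1}\|$.

Consider wire $\ell$ from $j$ to $i$ in the first sweep. The value of $b_j$ is halved $e_\ell$ times before $b_j$ meets $u_{\ell,0}$, which thus receives $2^{-3-e_\ell}y_j$. From there $v_\ell$ receives $-2^{-4-e_\ell}y_j$, and this is halved $\pi_\ell$ times. The step on $\{a_i,v_\ell\}$ then halves the value of $a_i$ and adds $2^{-5-e_\ell-\pi_\ell}y_j$ to it. The later wires halve this contribution $f_\ell$ times, which leaves $2\cdot2^{-k_\ell}y_j$.

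Hence $a_i$ has value $2(Ny)_i$ when $g_i$ takes its turn, and the step on the gate is $y_i^{\nu+1}$. This gives $g_i$ the value $-y_i^{\nu+1}$, after which $c_i$ receives $y_i^{\nu+1}/2$. The vertices $b_i$, $v_\ell$, and $g_i$ end the sweep with value zero.

In the second sweep, the loops clear the vertices in the first two rows of Table 1. Then $c_i$ gives $b_i$ the value $-y_i^{\nu+1}/4$ and is cleared by its loop. All other steps are zero. This proves the first claim, and the second is immediate. For the third, take a wire $\ell$ whose origin $j$ has $y_j\ne0$. The edge $\{u_{\ell,0},b_j\}$ has a nonzero step in the first sweep, and the loop at $u_{\ell,0}$ has one in the second. □

The algorithm starts with $\lambda=0$, which violates (iii). We use the first sweep to build up the multipliers, and then cancel the values that this sweep leaves behind. For each vertex $v$ of $H$, add two vertices $v'$ and $v''$ without loops, and the edges $\{v',v\}$ and $\{v',v''\}$. Number all $v'$ before and all $v''$ after the vertices of $H$. Call the resulting graph $\hat H$.

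**Proposition 4.** *Fix a network. Given rational vectors $\kappa^0\ge0$ and $y^0\ne0$, we can compute in polynomial time initial values for $\hat H$ such that the run from $\lambda=0$ has the following properties, where $B=\|y^0\|$.*

(a) *After the first sweep, each $b_i$ has value at most $-2B$.*

(b) *From the second sweep on, the steps on $H$, and the values on $H$ at the end of each sweep, are those of a run on $H$ from a state that represents $(\kappa^0,y^0)$.*

(c) *From the third sweep on, all steps outside $H$ are zero.*

**Proof.** We first choose values $z^0$ for one sweep on $H$ alone, starting from $\lambda=0$. We choose $z_v^0$ when the turn of $v$ comes. Its lower neighbors have then been cleared by their loops, and have since taken part in nonnegative steps only, so their values are nonpositive.

Suppose that $v$ is not one of the $g_i$, and that it has $s$ lower neighbors, with values in $[-R,0]$. Put $z_v^0=2^s(R+4B)$. Each step at most halves the value of $v$, so all steps in its turn, including that on its loop, are at least $2B$. In particular, each $a_i$ and $b_i$ has value at most $-2B$ before the $g_i$ take their turns.

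If $v=g_i$ and $a_i$ has value $-R$, put $z_v^0=R+2\kappa_i^0$. The step on the gate is $\kappa_i^0$, and it leaves $g_i$ with value at least $2B$. Since $c_i$ has value zero, the two remaining steps of this turn are at least $B$.

The multipliers after this sweep satisfy (ii) and (iii). Let $z^1$ be the values after the sweep, and let $z^*$ be the values required by (i). Then $D=z^*-z^1\ge0$. Put $K=\|z^0\|+\|z^*\|+\|D\|$. In $\hat H$, give $v$, $v'$, and $v''$ the initial values
$$z_v^0+D_v,\qquad D_v-z_v^0,\qquad 2K-z_v^0 .$$

Every turn of $v$ begins with the edge $\{v',v\}$. In the first sweep its step is $D_v$, which leaves the values $z_v^0$ at $v$ and $-z_v^0$ at $v'$. The sweep thus proceeds on $H$ as above, which proves (a). Afterwards, the step $K-z_v^0\ge0$ on $\{v',v''\}$ gives $v'$ and $v''$ the values $-K$ and $K$.

In the second sweep, the step on $\{v',v\}$ is $-D_v$, because $K\ge z^*_v+D_v=z_v^1+2D_v$. Its multiplier returns to zero, and $v$ continues its turn with value $z_v^*$. The edge $\{v',v''\}$ then has step $D_v/2$, after which $v'$ and $v''$ have opposite values, that of $v'$ being $D_v/2-K\le-\|z^*\|$. The values on $H$ never exceed $\|z^*\|$ from then on, so all later steps on these two edges are zero. This proves (b) and (c). □

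## 4. Termination

The gains of a network are positive and small, and the first term of the maximum in (6) depends on the entire past. Nevertheless, a network can iterate any map $x\mapsto(Mx)^+$, where $M$ is an integer matrix and $x^+=\max\{x,0\}$. We let the signal shrink so fast that the previous iterate is large enough to reset the multipliers that hold the present one. For $x\ge0$, let $|x|$ be the sum of its components.

**Proposition 5.** *For every integer $d\times d$ matrix $M$, there are a rational $\varepsilon>0$ and a network on the cells $0,1,\dots,d$, each the origin of some wire, with the following property. For $\xi\ge0$ and $\xi'=\varepsilon^2(M\xi)^+$, the following three pairs are consecutive under* (6):
$$\begin{aligned}
\kappa&=(\varepsilon|\xi|,\,0), & y&=(\varepsilon|\xi|,\,-\xi);\\
\kappa&=(0,\,\xi'), & y&=(-\varepsilon|\xi|,\,\xi');\\
\kappa&=(\varepsilon|\xi'|,\,0), & y&=(\varepsilon|\xi'|,\,-\xi').
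\end{aligned}$$
*Here the first entry belongs to cell $0$.*

**Proof.** Let $h=1+\max|M_{ij}|$. Take one wire of gain $\varepsilon$ from each $j\ge1$ to $0$, take $h$ wires of gain $\varepsilon$ from $0$ to each $i\ge1$, and take $h-M_{ij}$ wires of gain $\varepsilon^2$ from each $j\ge1$ to each $i\ge1$. The number $m$ of wires does not depend on $\varepsilon$. Let $\varepsilon$ be any power of $\frac12$ with $\varepsilon\le2^{-m-5}$ and $2dh^2\varepsilon^2\le1$. We have
$$(Ny)_0=\varepsilon\sum_{j\ge1}y_j,\qquad(Ny)_i=h\varepsilon y_0+\varepsilon^2\sum_{j\ge1}(h-M_{ij})y_j\quad(i\ge1).$$

For the first pair, $Ny=(-\varepsilon|\xi|,\,\varepsilon^2M\xi)$, so (6) gives the second pair. For the second pair, $(Ny)_0=\varepsilon|\xi'|$. Moreover, $\xi'_j\le(h-1)\varepsilon^2|\xi|$ for all $j$, so that for $i\ge1$
$$(Ny)_i\le-h\varepsilon^2|\xi|+2dh^2\varepsilon^4|\xi|\le-(h-1)\varepsilon^2|\xi|\le-\xi_i' .$$
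Hence (6) gives the third pair. □

A *two-stack machine* has two binary stacks and finitely many instructions. An instruction inspects one stack, with three possible outcomes: the stack is empty, its top is 0, or its top is 1. Depending on the outcome, it pushes a bit on that stack, pops its top, or leaves it unchanged, and then jumps to an instruction or halts. The input word is placed on the first stack. It is well known that such machines simulate Turing machines with constant slowdown. The next proposition adapts the stack encoding of Siegelmann and Sontag (1995).

**Proposition 6.** *For every two-stack machine, there are an integer matrix $M$ and a polynomial-time map from input words to rational vectors $x^0\ge0$ with the following property. If the machine halts after $T$ instructions, then the sequence $x^{s+1}=(Mx^s)^+$ first vanishes at $s=3T$. If the machine does not halt, then the sequence never vanishes.*

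**Proof.** Encode a stack with bits $\beta_1,\beta_2,\dots$, read from the top, by $\sum_i(2\beta_i+1)4^{-i}$. For the three outcomes, this number lies in $\{0\}$, $[\frac14,\frac12)$, and $[\frac34,1)$, respectively. Describe the two stacks by a triple $X=(X_0,X_1,X_2)$, where $X_0=1$ and $X_1,X_2$ are their codes. Pushing and popping $\beta$ are the linear operations
$$X_i\leftarrow\tfrac14\big(X_i+(2\beta+1)X_0\big),\qquad X_i\leftarrow4X_i-(2\beta+1)X_0 .$$

Each instruction gets its own coordinates: five triples $X,Y,Z^\emptyset,Z^0,Z^1$, and four scalars $\tau_1,\dots,\tau_4$. If it inspects stack $i$, then we use the updates
$$Y\leftarrow X^+,\qquad(\tau_1,\tau_2,\tau_3,\tau_4)\leftarrow(4X_i,\ X_0-4X_i,\ 4X_i-2X_0,\ 3X_0-4X_i)^+,$$
$$Z^\emptyset\leftarrow(Y-\tau_1\mathbf 1)^+,\qquad Z^0\leftarrow(Y-(\tau_2+\tau_3)\mathbf 1)^+,\qquad Z^1\leftarrow(Y-\tau_4\mathbf 1)^+ .$$
To update the triple $X$ of an instruction, we apply the prescribed stack operation to each triple $Z$ whose outcome jumps to this instruction, add the results, and take the positive part. All updates are simultaneous.

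Suppose that the triple $X$ of the current instruction describes the stacks, and that all other coordinates are zero. We choose $x^0$ in this way. After one update, the amount to be subtracted from $Y$ is zero for the true outcome and at least 1 for the other two. After two updates, the triple $Z$ of the true outcome therefore describes the stacks, and all else is zero. The third update produces the next configuration, or the zero vector if the machine halts. Finally, we multiply all coefficients by 4 to make them integral, which only rescales the iterates. □

We arrive at our main result.

**Proposition 7.** *For every two-stack machine, there are a bipartite precedence graph with unit processing times and a polynomial-time map from input words to positive integral job weights with the following property. If the machine halts after $T$ instructions, then the ascent direction algorithm, with the arcs in lexicographic order, stops after exactly $12T+2$ sweeps. If the machine does not halt, then the algorithm does not stop.*

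**Proof.** Take $M$ and $x^0$ from Proposition 6, and the network from Proposition 5. Let $(\kappa^0,y^0)$ be the first pair in Proposition 5, with $\xi=x^0$. By induction, $(\kappa^{2s},y^{2s})$ is the first pair with $\xi=\varepsilon^{2s}x^s$. Hence $y^\nu=0$ if and only if $x^{\lfloor\nu/2\rfloor}=0$. This first happens at $\nu=6T$ if the machine halts, and never otherwise.

Use the precedence graph of $\hat H$, which depends on the machine only, with the weights given by Proposition 4, scaled to integers. The first sweep has nonzero steps. By Propositions 3 and 4, sweeps $2\nu+2$ and $2\nu+3$ both have nonzero steps as long as $y^\nu\ne0$, and sweep $2\nu+2$ has none once $y^\nu=0$. □

**Corollary 2.** *There is a fixed bipartite precedence graph with unit processing times for which it is undecidable, given the weights, whether the algorithm stops under the lexicographic order. No computable function of the weights bounds the number of sweeps of the runs that do stop.*

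**Proof.** Apply Proposition 7 to a universal machine. A computable bound would let us decide termination by running the algorithm. □

By Propositions 1 and 2, every run on this graph converges at a fixed geometric rate to an optimal solution of problem (D). Only the question whether it arrives there is undecidable.

The vectors $r$ are the iterates of the algorithms of Hildreth and Dykstra for projecting $w$ onto the cone $\{r: r_j\ge r_k\text{ for }(j,k)\in A\}$. Hence it is undecidable whether these iterates are eventually constant, even for unweighted isotonic regression on a fixed partial order of height two.

**Corollary 3.** *Deciding whether the algorithm stops within $I$ sweeps, with $I$ given in binary, is EXPTIME-complete, even for a fixed bipartite graph with unit processing times and the lexicographic order.*

**Proof.** Each step at most doubles the common denominator of the multipliers, and is at most $W$ in absolute value. So $I$ sweeps can be carried out in exponential time. Conversely, take an EXPTIME-complete language, and a machine that halts within exponentially many instructions on its members and runs forever on all other words. Proposition 7 gives the reduction. □

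## 5. Optimality

The relative weights do not determine the last term of (1). If the graph is not bipartite, then the limit may thus fail to solve problem (D). Six more jobs make this undecidable as well.

**Proposition 8.** *There is a fixed precedence graph with unit processing times for which it is undecidable, given the weights, whether the bounds $L(\lambda)$ produced under the lexicographic order converge to the optimal value of problem* (D).

**Proof.** Take a universal machine. In Proposition 6, add a coordinate that receives the sum of the components $Z_0$ over all halting outcomes, and that influences no coordinate. It is positive exactly once if the machine halts, and is always zero otherwise. In the network of Proposition 5, add a cell $\omega$ and one wire of gain $\varepsilon$ from the cell of this coordinate to $\omega$. We count this wire when choosing $\varepsilon$, and put $\kappa^0_\omega=y^0_\omega=0$. If the machine does not halt, then $y_\omega^\nu$ is always zero. If it halts, then the only nonzero terms are two consecutive ones, $\delta$ and $-\delta$, with $0<\delta\le B$.

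Construct $\hat H$ and its initial values as before, and write $b=b_\omega$. At the end of the first sweep, $b$ has value at most $-2B$. At the end of every later sweep its value is zero, with two exceptions if the machine halts: once it is $-\delta/4$, and two sweeps later it is $\delta/4$.

Add vertices $\alpha,\beta,\gamma$ with initial values $B,B,2B$, the edges $\{b,\alpha\}$ and $\{\beta,\gamma\}$, and loops at $\beta$ and $\gamma$. To the resulting precedence graph, add the arcs $(\alpha^-,\beta^-)$ and $(\beta^+,\alpha^+)$. The graph remains transitively reduced: a path of two or more arcs starts with the first of these arcs or ends with the second, and its ends are not adjacent. Number the jobs in the order: the old jobs $v^-$; then $\alpha^-,\beta^-,\gamma^-$; then the old jobs $v^+$; then $\beta^+,\gamma^+,\alpha^+$. A lexicographic sweep is equivalent to
$$(\alpha^-,\beta^-),\quad\text{a sweep of }\hat H,\quad\{b,\alpha\},\quad\text{loop at }\beta,\quad\{\beta,\gamma\},\quad\text{loop at }\gamma,\quad(\beta^+,\alpha^+).$$

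The very first step is zero. After that, the last step of each sweep and the first step of the next are equal. Together they move the amount $\max\{-\lambda,(z_\alpha-z_\beta)/2\}$ from $z_\alpha$ to $z_\beta$, where $\lambda$ is their common multiplier. We call this pair of arcs the *link*. In the first sweep, $\{b,\alpha\}$ has step zero, while the two loops, the edge $\{\beta,\gamma\}$, and the link each have step $B$. This leaves $z_\alpha=z_\beta=z_\gamma=0$.

*Suppose that the machine does not halt.* All later steps on the new arcs are zero, so $\{b,\alpha\}$ keeps multiplier zero. The limit block of relative weight $\bar w$ consists of pairs $v^-,v^+$, among them those of $b,\alpha,\beta,\gamma$. Place these pairs symmetrically about the middle of the block, with the pair of $\alpha$ not innermost, and interchange the jobs of each pair with a suitable probability. If $C_0$ is the mean completion time in the block, then we can obtain expected completion times $C_0\mp\frac32$ for $\alpha^\mp$, and $C_0\mp\frac12$ for every other $v^\mp$. The two arcs of $\{b,\alpha\}$ then have difference 2, and all other arcs in the block have difference 1. The other blocks are bipartite and are treated as in Proposition 2. Thus (5) holds, and $\lambda^\infty$ is optimal.

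*Suppose that the machine halts.* The new arcs have zero steps until $b$ ends a sweep of $\hat H$ with value $\delta/4$. The step on $\{b,\alpha\}$ is then $\delta/8$, and $z_\alpha$ becomes $-\delta/8$. From then on, $z_\alpha$ is halved alternately by the link and by $\{b,\alpha\}$, while $\beta$ and $b$ are cleared by their loops in between. The steps on $\{b,\alpha\}$ add up to
$$\frac\delta8-\frac\delta{32}-\frac\delta{128}-\cdots=\frac\delta{12}.$$
The link and the loop at $\beta$ each lose $\delta/12<B$ in total, so all these steps are indeed free. The rest of $\hat H$ is unaffected: $b$ starts each later turn with a value in $[0,\delta/4]$, its only lower neighbor $b'$ has value at most $-B/4$, and its loop then clears it.

Now subtract $\delta/12$ from the limit multipliers of $(b^-,\alpha^+)$ and $(\alpha^-,b^+)$, and add it to those of $(b^-,b^+)$, $(\alpha^-,\beta^-)$, $(\beta^-,\beta^+)$, and $(\beta^+,\alpha^+)$. No $\mu_j$ changes, and the last term of (1) grows by $\delta/6$. Hence $\lambda^\infty$ is not optimal.

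The bounds converge to $L(\lambda^\infty)$, which is therefore the optimal value if and only if the machine does not halt. □

## 6. Conclusions

For the ascent direction algorithm, neither finite termination nor optimality in the limit can be characterized by an effectively checkable condition on the instance. These results depend on exact arithmetic. They do not affect the use of the method for lower bounds, since every iterate gives a valid bound, and Proposition 1 supplies a stopping rule that recovers the limit blocks in pseudo-polynomially many sweeps.

Our construction chooses the numbering of the jobs, and it needs undirected cycles in the precedence graph to clear intermediate values. We do not know whether termination is decidable for trees, or under a rule that always takes the largest step. Nor do we know whether one can decide if some finite sequence of steps, in a freely chosen order, solves problem (D).
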